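# Complexity Dichotomies for Adversarial Decision with Feasibilities and Simple Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plausibility-Feasibility-Utility (PFU) framework of Pralet, Verfaillie, and Schiex separates feasibilities, which bind all decision makers, from utilities. Its generic algorithms are exponential in the number of variables or in a tree-width. We determine when restricting the feasibility constraints removes this cost. We consider min-max queries without environment variables or free variables, whose feasibilities come from a fixed finite language on a finite domain $D$. For every such language we prove three dichotomies: (1) with utilities on at most $k$ variables, for fixed $k\ge |D|+2$, queries are polynomial if the language has a Mal'tsev polymorphism; (2) with unary utilities combined by $\wedge$, $\vee$, or min, they are polynomial if it also has a conservative majority-minority polymorphism; (3) with unary utilities that are added, or are nonnegative and multiplied, they are polynomial if it has conservative Mal'tsev and conservative majority polymorphisms. In all other cases, comparing the answer with a threshold is PSPACE-complete. The algorithms need no bound on tree-width. The main tool is a decomposition theorem for the feasible sets of the languages in (2).

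## 1. Introduction

In a sequential decision problem, each choice may restrict the later choices of every agent. The PFU framework (Pralet, Verfaillie, & Schiex, 2007) models this with a truncation operator, which makes both min and max ignore unfeasible assignments. Its authors single out normalized feasibilities with hard requirements as a combination that the formalisms they subsume do not capture. They prove that general queries are PSPACE-complete and call for the identification of easier subclasses (their Sections 7 and 8.1).

Several lines of work bear on this question:

- *Quantified constraint satisfaction* (QCSP), where constraints express the goal of one agent. Mal'tsev languages are tractable (Börner, Bulatov, Chen, Jeavons, & Krokhin, 2009). Several intermediate complexities occur (Zhuk & Martin, 2022), and every finite language is in $\Pi_2^P$ or PSPACE-complete (Zhuk, 2024).
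- *Relatively quantified constraints* (Feder & Kolaitis, 2006; Bodirsky & Chen, 2009), where each variable is confined to a fixed subset of its domain. Languages have been classified, but legal moves do not depend on earlier moves.
- *Restricted quantification* (Benedetti, Lallouet, & Vautard, 2007) and *decision-dependent uncertainty* (Hartisch & Lorenz, 2019), where legal moves do depend on earlier moves. We know of no classification of the languages defining these moves.
- *Single-agent problems* with unary requirements (Bulatov, 2011) or unary costs (Takhanov, 2010), which are completely classified.

We classify the language of the feasibilities when an adversary is present. The utilities are kept simple: they are unary, or they involve few variables. Without feasibilities such queries are easy, so the results measure the cost of truncation itself. They cover all finite domains and do not assume that the language contains constants.

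#### 1.0.1 Article Outline

Section 2 fixes the setting, and Section 3 states the dichotomies. Section 4 gives the decomposition theorem, Section 5 the lower bounds, and Section 6 the algorithms. Section 7 discusses the results. Appendix A lists notations, and Appendix B contains the proofs.

## 2. Background Notations and Definitions

A *language* $\Gamma$ is a finite set of relations on a finite set $D$. It is fixed and is not part of the input.

**Definition 1.** *(Query)* A $\Gamma$-query consists of variables $x_1,\dots,x_n$ with domain $D$, operators $op_i\in\{\min,\max\}$, a satisfiable conjunction $F$ of constraints from $\Gamma$, and utility functions $U_j$ given by tables. Its answer is
$$Ans=\underset{x_1}{op_1}\cdots\underset{x_n}{op_n}\ \big(F\star(U_1\otimes_u U_2\otimes_u\cdots)\big).$$
Here $F\star u$ equals $u$ when $F$ holds. Otherwise it equals a value $\Diamond$ that min and max ignore. The *bounded query* asks whether $Ans$ is at least a given threshold.

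These are the PFU queries without environment or free variables. Satisfiability is the PFU normalization condition for a network with one decision component. Finite numerical utilities are rational, and they are nonnegative when $\otimes_u=\times$.

Let $R\subseteq D^n$ be the set of solutions of $F$. A prefix $(a_1,\dots,a_i)$ is *legal* if it extends to a tuple of $R$. The subexpression below a prefix equals $\Diamond$ exactly when the prefix is illegal. Hence $Ans$ is the value of a game in which two players, Max and Min, assign their variables in order and must keep the prefix legal. Boolean utilities combined by $\wedge$ are called *requirements*, and Max wins if all of them are met.

**Definition 2.** *(Polymorphisms)* A polymorphism of $\Gamma$ is an operation on $D$ which, applied coordinatewise, preserves every relation of $\Gamma$. It is *idempotent* if $f(a,\dots,a)=a$, and *conservative* if it always returns one of its arguments. A ternary operation $f$ is

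- *Mal'tsev* if $f(a,b,b)=f(b,b,a)=a$;
- a *majority* if $f(a,b,b)=f(b,a,b)=f(b,b,a)=b$;
- a *minority* if $f(a,b,b)=f(b,a,b)=f(b,b,a)=a$;
- *majority-minority* if it is a majority or a minority on each two-element subset (Dalmau, 2006).

Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. A relation is *definable* if it is expressed by an existentially quantified conjunction of constraints from $\Gamma$, equalities, and conditions $x=a$. An algebra is *small* if it is isomorphic to a quotient of a subalgebra of $\mathbf A$. Subalgebras and quotients of small algebras are small.

A *congruence* is an equivalence relation preserved by the operations. Congruences are ordered by inclusion, with meet $\wedge$, join $\vee$, and greatest element $1$. "Maximal" means maximal below $1$. By idempotence, every congruence class is a subalgebra.

We use the following known facts.

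- **(F1)** A nonempty relation is definable iff it is a subalgebra of a power of $\mathbf A$ (Geiger, 1968).
- **(F2)** Satisfiability is polynomial for every finite language with a Mal'tsev polymorphism (Bulatov & Dalmau, 2006). Definable unary relations can be added to such a language, so solutions can also be found.
- **(F3)** In an algebra with a Mal'tsev operation, $\alpha\vee\beta=\alpha\circ\beta$ for all congruences, and the congruence lattice is modular. If $\alpha\vee\beta=1$ on $B$, then $B/(\alpha\wedge\beta)\cong B/\alpha\times B/\beta$ (Burris & Sankappanavar, 1981).
- **(F4)** Quantified 2-SAT is polynomial (Aspvall, Plass, & Tarjan, 1979). Quantified 3-SAT is PSPACE-complete (Stockmeyer & Meyer, 1973). So is quantified 1-in-3 SAT, because every boolean relation is an existentially quantified conjunction of 1-in-3 constraints (Schaefer, 1978).

## 3. From Examples of Feasibility Languages to a Classification

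### 3.1 A Running Example

**Example.** *Two agents schedule meetings in a fixed order. Each meeting receives a pair (site, day), and there are two days. A feasibility constraint says that two meetings share their site, or that they share their day. One agent has a list of acceptable pairs for each meeting, and the other wants some list to be violated.*

*With two sites, we will see that the winner can be found in polynomial time. With three sites the problem is PSPACE-complete, although it is polynomial when only a fixed number of meetings have a list. If lists are replaced by additive rewards, two sites already give PSPACE-completeness.*

### 3.2 The Three Dichotomies

**Theorem 1.** *(Few variables) If $\Gamma$ has a Mal'tsev polymorphism, then $\Gamma$-queries whose utility is a table on $k$ variables can be answered in time polynomial in the input size and in $|D|^k$. Otherwise, bounded $\Gamma$-queries are PSPACE-complete with only $|D|+2$ unary requirements. Two requirements suffice if $\Gamma$ contains all singletons.*

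**Theorem 2.** *(Unary utilities, idempotent combination) Let $\otimes_u\in\{\wedge,\vee,\min\}$. If $\Gamma$ has a Mal'tsev polymorphism and a conservative majority-minority polymorphism, then $\Gamma$-queries with unary utilities can be answered in polynomial time. Otherwise, the bounded queries are PSPACE-complete.*

**Theorem 3.** *(Unary utilities, numerical combination) Let $\otimes_u\in\{+,\times\}$. If $\Gamma$ has a conservative Mal'tsev polymorphism and a conservative majority polymorphism, then $\Gamma$-queries with unary utilities can be answered in polynomial time. Otherwise, the bounded queries are PSPACE-complete.*

### 3.3 Summary

Theorems 2 and 3 cover the utility structures of all nine rows of Table 1 of Pralet et al. (2007). Rows 1, 2, and 5 fall under Theorem 3, and the others under Theorem 2. The three tractable classes are strictly nested, as the following table shows ("hard" means PSPACE-complete).

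| Feasibility language | Few variables | Unary, $\wedge$ | Unary, $+$ |
|---|---|---|---|
| Graphs of permutations | P | P | P |
| $x+y=z$ modulo 2, or meetings with two sites | P | P | hard |
| $x+y=z$ modulo 3, or meetings with three sites | P | hard | hard |
| $x\le y$ on $\{0,1\}$ | hard | hard | hard |

## 4. The Structure of Feasible Sets

In this section, $\mathbf A$ has a Mal'tsev operation $m$.

### 4.1 Definitions

The *columns* of a map $g:X\times Y\to Q$ are the maps $g(\cdot,y)$. Its *rows* are the maps $g(x,\cdot)$.

**Definition 3.** $\mathbf A$ is *thin* if there is no homomorphism $g:X\times Y\to Q$, with $X,Y,Q$ small and $|X|\ge3$, whose columns are injective and not all equal.

Addition modulo 3 violates thinness. So does the map that pairs one of three sites with one of two days.

**Definition 4.** An algebra is *linear* if it has two elements and its operations are linear over $GF(2)$. For idempotent operations, this does not depend on which element is called 0. $\mathbf A$ is *tree-like* if it is thin, no small algebra is linear, and no small algebra has two distinct maximal congruences.

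Let $R$ be a subalgebra of $\mathbf A^n$. A congruence $\eta$ of $R$ is *small* if $R/\eta$ is small. We write $M(\eta)$ for the set of maximal congruences above $\eta$, and $t(\eta)$ for their meet. An empty meet is $1$.

**Proposition 1.** *Let $\mathbf A$ be thin, and let $\eta,\zeta$ be small congruences of $R$.*

*(a) If $\eta\le\gamma$ and $M(\gamma)\ne M(\eta)$, then $\gamma$ has at most two classes and $\gamma\ge t(\eta)$.*

*(b) Let $\sigma$ be a congruence with $\sigma\wedge\zeta\le\eta$ and $\sigma\not\le\eta$. If $\sigma\le t(\eta)$, then $M(\eta)\subseteq M(\zeta)$. If moreover $\sigma\le t(\zeta)$, then $M(\eta)=M(\zeta)$.*

*(c) If a small maximal congruence $\mu$ lies above a meet of other small maximal congruences, then $R/\mu$ is linear.*

*(d) $|M(\eta)|\le2$. If $M(\eta)$ has two members, both quotients have two elements and neither is linear.*

### 4.2 Decomposition into Labels and Groups

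Let $\eta_i$ be the kernel of the $i$th projection of $R$. Set $M_i=M(\eta_i)$ and $\mathcal M=\bigcup_iM_i$. The members of $\mathcal M$ are called *labels*. The *value* of a label $\mu$ at $r\in R$ is the class $r/\mu$, and $\mu$ is *linear* if $R/\mu$ is. Let
$$T=\{(r/\mu)_{\mu\in\mathcal M}:r\in R\}.$$

Coordinates with the same set $M_i$ form a *group* $G$. We write $M_G$ for this set and $t_G$ for its meet. Any one coordinate of $G$ determines the values of the labels in $M_G$. For $s\in T$, define
$$R_G(s)=\{r|_G: r\in R\text{ and } r/\mu=s_\mu\text{ for all }\mu\in M_G\}.$$
This set is nonempty and depends on at most two entries of $s$.

**Theorem 4.** *(Decomposition) Let $\mathbf A$ be thin.*

*(a) A tuple $a$ belongs to $R$ iff there is $s\in T$ such that $a|_G\in R_G(s)$ for every group $G$.*

*(b) $T$ is the product of an affine space over $GF(2)$, on the linear labels, and of the full sets $R/\mu$ for the other labels.*

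**Example.** *With two sites, there is one label for each maximal set of meetings forced to share a site, and one for each maximal set forced to share a day. Each meeting carries two labels, so its list is a binary boolean constraint on labels.*

### 4.3 Back to Polymorphisms

**Proposition 2.** *Assume that $\Gamma$ has a Mal'tsev polymorphism.*

*(a) $\mathbf A$ is thin iff $\Gamma$ has a conservative majority-minority polymorphism.*

*(b) $\mathbf A$ is tree-like iff $\Gamma$ has conservative Mal'tsev and conservative majority polymorphisms.*

### 4.4 Summary

Under the condition of Theorem 2, groups interact only through labels, and labels interact only through parity equations. Fixing the labels of a group shrinks the domain of each of its nonconstant variables. This permits a recursion of bounded depth.

## 5. Lower Bounds

**Proposition 3.** *If $\Gamma$ has no Mal'tsev polymorphism, then $\Gamma$-queries with $|D|+2$ unary requirements are PSPACE-hard. Two requirements suffice if $\Gamma$ contains all singletons.*

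The proof extracts an implication from $\Gamma$ and makes the two players evaluate two monotone circuits.

**Proposition 4.** *If $\mathbf A$ has a Mal'tsev operation but is not thin, then $\Gamma$-queries with unary requirements are PSPACE-hard. They are NP-hard when Max owns every variable.*

**Proposition 5.** *If $\mathbf A$ is thin but not tree-like, then bounded $\Gamma$-queries with additive unary utilities are PSPACE-hard, even with polynomially bounded integer utilities.*

Applied to a 3-CNF formula, each reduction creates a number of variables linear in the number of variables and clauses. Under the Exponential Time Hypothesis, sparsification (Impagliazzo, Paturi, & Zane, 2001) therefore excludes running time $2^{o(n)}$ times a polynomial in every hard case. The $|D|^n$ bound of PFU tree search can then be improved only by a constant factor in the exponent.

## 6. Algorithms

**Proposition 6.** *If $\Gamma$ has a Mal'tsev polymorphism, then a $\Gamma$-query whose utility is a table on $k$ variables can be answered in time polynomial in the input size and in $|D|^k$.*

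The algorithm replaces each prefix by the set of values still possible for the $k$ variables. At each level these sets form a partition.

**Proposition 7.** *If $\mathbf A$ is thin, then $\Gamma$-queries with unary requirements can be answered in polynomial time.*

The algorithm has three steps:

1. Compute the labels and the groups.
2. For each group and each value of its labels, recursively solve the game on $R_G(s)$.
3. Solve the remaining game on labels by quantified 2-SAT and Gaussian elimination.

**Proposition 8.** *If $\mathbf A$ is tree-like, then $\Gamma$-queries with unary utilities can be answered with polynomially many operations, for every associative, commutative, monotonic $\otimes_u$ on a totally ordered set.*

## 7. Gains and Costs

**The effect of an adversary.** Boolean implication is tractable for QCSP and for single-agent optimization. As a feasibility language, it is hard in all three settings. Assuming P $\ne$ NP, Theorem 2 and Proposition 4 show that unary requirements are tractable against an adversary exactly when $\Gamma$ is Mal'tsev and the single-agent problem is tractable. Unlike in QCSP, no intermediate complexity occurs.

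**Relation with existing structures.** Bulatov and Dalmau (2007) used the absence of a Mal'tsev operation as a source of hardness for counting. The languages of Theorem 3 are the non-crossing decomposable languages that Bulatov and Marx (2010) identified for cardinality constraints, and Proposition 8 adapts their recursive splitting to games. Bodirsky and Moorhead (2025) study languages whose Mal'tsev operation is itself conservative. Theorem 4 does not make this assumption, which fails in the two-site example. Dalmau (2006) solves single-agent majority-minority problems. Here that condition is shown to be necessary among Mal'tsev languages, and sufficient against an adversary.

**Limits.** The algorithms assume a fixed language and do not treat environment variables. The lower bounds carry over to any larger class of PFU queries.

## 8. Conclusion

For min-max PFU queries without environment or free variables, and with unary utilities or utilities on few variables, we have classified every finite feasibility language. Three nested algebraic conditions give polynomial algorithms at unbounded tree-width. Outside them, the queries are as hard as general PFU queries. Extending the classification to plausibility functions remains open.

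## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $\mathbf A$, $m$ | Algebra of idempotent polymorphisms; a Mal'tsev operation |
| $R$, $\eta_i$ | Feasible set; kernel of its $i$th projection |
| $M(\eta)$, $t(\eta)$ | Maximal congruences above $\eta$; their meet |
| $\mathcal M$, $T$ | Labels; their feasible joint values |
| $R_G(s)$ | Feasible assignments of group $G$ under label values $s$ |

## Appendix B. Proofs

### B.1 Decomposition

**Lemma 1.** *Let $g:X\times Y\to Q$ be a homomorphism of algebras with a Mal'tsev operation $m$. Two rows that agree somewhere are equal, and likewise for columns. Two columns have equal or disjoint images.*

*Proof.* If $g(x,y)=g(x',y)$, then for every $y'$,
$$g(x',y')=m\big(g(x',y),g(x,y),g(x,y')\big)=g(x,y').$$
The argument for columns is symmetric. If $g(x,y)=g(x',y')$, then for every $x''$,
$$g(x'',y)=m\big(g(x'',y),g(x,y),g(x',y')\big)=g\big(m(x'',x,x'),y'\big).$$
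So the image of column $y$ is contained in that of column $y'$, and conversely. □

In particular, if one column is injective, then all are.

**Lemma 2.** *Let $\mathbf A$ be thin, let $\eta,\zeta$ be small, and let $\sigma\wedge\zeta\le\eta$ and $(r,r')\in\sigma\setminus\eta$. Let $X$ be the set of $\eta$-classes inside the $(\eta\vee\zeta)$-class of $r$. There is a homomorphism $g:X\times Y\to R/\eta$, with $Y$ small, having the inclusion as one column and a different map as another. Consequently $|X|\le2$.*

*Proof.* By (F3), $X$ is the image in $R/\eta$ of the $\zeta$-class of $r$. Let $Y$ be the image in $R/\zeta$ of the $\sigma$-class of $r$. Both are small. Consider the subalgebra and homomorphism
$$P=\{(a,a')\in\sigma: a\mathrel\zeta r\},\qquad \phi(a,a')=(a/\eta,\ a'/\zeta).$$
Since $\sigma$ and $\zeta$ permute, $\phi$ maps into $X\times Y$. It is onto: if $a\mathrel\zeta r$ and $e\mathrel\sigma r$, then $a'=m(a,r,e)$ satisfies $a'\mathrel\sigma a$ and $a'\mathrel\zeta e$.

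Suppose $\phi(a,a')=\phi(b,b')$, and put $w=m(a',a,b)$.

- From $a'\mathrel\sigma a$ we get $w\mathrel\sigma b\mathrel\sigma b'$.
- From $a\mathrel\zeta b$ we get $w\mathrel\zeta a'\mathrel\zeta b'$.
- From $a\mathrel\eta b$ we get $w\mathrel\eta a'$.

The first two items give $w\mathrel\eta b'$, hence $a'\mathrel\eta b'$. Therefore $g(\phi(a,a'))=a'/\eta$ defines a homomorphism. (This step is a form of the shifting lemma of Gumm, 1983.)

Taking $a'=a$ shows that column $r/\zeta$ is the inclusion. Moreover $g(r/\eta,r'/\zeta)=r'/\eta\ne r/\eta$. Lemma 1 and thinness give $|X|\le2$. □

**Proof of Proposition 1.**

(a) Choose $\nu\in M(\eta)$ with $\gamma\not\le\nu$. Then $\gamma\vee\nu=1$, so $R/\gamma\times R/\nu\cong R/(\gamma\wedge\nu)$, which is small. Thinness applied to this isomorphism gives $|R/\gamma|\le2$. Thus $\gamma=1$ or $\gamma\in M(\eta)$.

(b) Suppose $\sigma\le t(\eta)$ and some $\mu\in M(\eta)$ is not above $\zeta$. Put $\lambda=\eta\vee\zeta$. By (a), $\lambda\ge t(\eta)\ge\sigma$. Choose $(r,r')\in\sigma\setminus\eta$. The $\lambda$-class of $r$ contains $r/\eta$ and $r'/\eta$, which lie in one $\mu$-class. It also meets another $\mu$-class, since $\lambda\vee\mu=1$. It thus contains three $\eta$-classes, contradicting Lemma 2.

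Now suppose also $\sigma\le t(\zeta)$, and put $\zeta'=\zeta\vee(\sigma\wedge\eta)$. By modularity,
$$\sigma\wedge\zeta'=(\sigma\wedge\zeta)\vee(\sigma\wedge\eta)=\sigma\wedge\eta.$$
Hence $\sigma\not\le\zeta'$, so $t(\zeta)\not\le\zeta'$, and (a) gives $M(\zeta')=M(\zeta)$. The first part, with $(\zeta',\eta)$ in place of $(\eta,\zeta)$, gives $M(\zeta)\subseteq M(\eta)$.

(c) Take a minimal family of other small maximal congruences whose meet is below $\mu$. Let $\zeta$ be one member and $\sigma$ the meet of the rest. Apply Lemma 2 with $\eta=\mu$. Since $\mu\vee\zeta=1$, we have $X=R/\mu$, which we may identify with $\{0,1\}$.

All columns are injective, so $g(x,y)=x+h(y)$ with $h=g(0,\cdot)$. The map $h$ is a homomorphism by idempotence, and it is onto because two columns differ. For every operation $f$, the homomorphism property of $g$ now reads
$$f(\bar x+h(\bar y))=f(\bar x)+f(h(\bar y)).$$
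Thus $f$ is linear on $R/\mu$.

(d) Let $\mu\ne\nu$ belong to $M(\eta)$. By (a), $U=R/\mu$ and $V=R/\nu$ have two elements, and $U\times V$ is small. If $U$ were linear, then $((u,v),y)\mapsto(u+y,v)$ would be a homomorphism $(U\times V)\times U\to U\times V$ violating thinness. So no member of $M(\eta)$ has a linear quotient. Finally, $\mu\wedge\nu$ has four classes, so by (a) every member of $M(\eta)$ lies above it. A third member would have a linear quotient by (c). □

**Proof of Theorem 4.**

(a) Necessity is clear. For sufficiency, let $\tau$ be the meet of all labels. We show by induction on $j$ that some tuple of $R$ has label values $s$ and agrees with $a$ on the first $j$ coordinates. For $j=0$ this says that $s\in T$.

Let $r$ be such a tuple for $j-1$, and let $G$ be the group of $j$. By hypothesis, some $e\in R$ agrees with $a$ on $G$ and satisfies $e\mathrel{t_G}r$. Put
$$\pi=\tau\wedge\eta_1\wedge\dots\wedge\eta_{j-1},\qquad\lambda=\pi\vee\eta_j.$$
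It suffices to prove $r\mathrel\lambda e$. Indeed, (F3) then provides $r'$ with $r\mathrel\pi r'\mathrel{\eta_j}e$, which completes the step.

If $\lambda\ge t_G$, we are done. Otherwise $M(\lambda)=M_G\ne\emptyset$ by Proposition 1(a). Choose a minimal $I\subseteq\{1,\dots,j-1\}$ such that
$$\tau\wedge\bigwedge_{i\in I}\eta_i\le\lambda.$$
For $i\in I$, apply Proposition 1(b) with $\eta=\lambda$, $\zeta=\eta_i$, and $\sigma$ the meet of the remaining terms. It gives $M_i=M_G$. Hence $I\subseteq G$.

Next choose a minimal $J\subseteq\mathcal M$ such that
$$t_G\wedge\bigwedge_{i\in I}\eta_i\wedge\bigwedge_{\mu\in J}\mu\le\lambda.$$
If $\mu\in J$, the first part of Proposition 1(b), applied in the same way with $\zeta=\mu$, gives $M_G\subseteq\{\mu\}$. Then $\mu=t_G$ is redundant, a contradiction. So $J$ is empty. Since $r$ and $e$ are $t_G$-related and agree on $I$, we obtain $r\mathrel\lambda e$.

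(b) By Proposition 1(c), a nonlinear label is not above the meet of the other labels. Their join is therefore $1$, and by (F3) its value can be changed freely within $T$. On a linear quotient, $m$ must be $x-y+z$. Hence the projection of $T$ on the linear labels is an affine space. □

### B.2 Gadgets and Polymorphisms

**Lemma 3.** *Consider queries whose variables range over small algebras, with feasibilities from a fixed finite set of subalgebras of products of these algebras. Let the utilities be unary, and either requirements or additive integers. Each such query translates in polynomial time into a $\Gamma$-query with the same answer and $|D|$ more unary utilities. No extra utility is needed if $\Gamma$ contains all singletons. All new variables belong to Max.*

*Proof.* Represent a variable over $B/\theta$ by a variable constrained to $B$. Take preimages of the constraints and utilities, extending the utilities arbitrarily to $D$. The choice of representatives has no effect on the game.

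By (F1), each resulting constraint is definable. Substitute its definition, placing the existential variables last. Legal prefixes of the old variables are unchanged.

If singletons are missing, introduce first a Max variable $p_a$ for each $a\in D$, and replace each condition $x=a$ by $x=p_a$. Add the requirement $p_a=a$. In the additive case, use instead a penalty larger than the sum of the ranges of all other utilities. Choosing $p_a=a$ for all $a$ is legal and leaves the previous game. Every other choice is no better for Max.

Finally, merge variables linked by equalities into the earliest of them, and move their utilities to it. The deleted moves were forced. □

In each construction below, every variable comes with constraints linking it to earlier variables. These can always be satisfied once the earlier constraints hold. Hence $F$ is satisfiable, and a move is legal iff it satisfies its own constraints. In particular, a variable $z=g(x,y)$ can be added for any homomorphism $g$ between small algebras.

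**Lemma 4.** *Suppose $\mathbf A$ has a Mal'tsev operation and is not thin. There are distinct elements $y_0,y_1$ of a small algebra with the following properties. Call a Max variable required to lie in $\{y_0,y_1\}$ a bit, and read $y_i$ as $i$. In the setting of Lemma 3, there are two gadgets of constant size.*

- *A test on three earlier bits uses only Max variables. Its requirements can be met iff exactly one of the bits is 1.*
- *A challenge consists of a Min move followed by Max moves that include a bit $b$. Max can always meet its requirements. For each value of $b$, Min has a move after which the requirements force that value.*

*Proof.* Let $g:X\times Y\to Q$ violate thinness, and let $y_0,y_1$ index distinct columns. Lemma 1 leaves two cases.

*Case 1: the two columns have disjoint images.* Then $g$ is injective on $X\times\{y_0,y_1\}$. Any condition on a variable $x\in X$ and a bit $b$ is thus a unary requirement on $z=g(x,b)$. Fix distinct $c_1,c_2,c_3\in X$.

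In the test, Max must choose $x\in\{c_1,c_2,c_3\}$, and we require $b_i=1\Leftrightarrow x=c_i$ for each $i$. In the challenge, Min chooses $x\in X$, and we require $b=1\Leftrightarrow x=c_1$.

*Case 2: the two columns have the same image $Z$.* Column $y_0$ is an isomorphism from $X$ to $Z$, through which we identify them. For a fixed $x$, replace $Y$ by its subalgebra $\{y:g(x,y)\in Z\}$. By Lemma 1, $g$ now maps $X\times Y$ to $X$. Column $y_0$ is the identity, and column $y_1$ is a permutation $\rho$ without fixed points. Iterating $g$ produces a variable equal to $\rho^{b_1+\dots+b_k}(x)$.

Let $\ell\ge2$ be the greatest cycle length of $\rho$, and let $c$ lie on a cycle of that length. Let $S$ contain exactly one point of each cycle, including $c$.

In the challenge, Min chooses $x\in X$ and Max chooses $\ell-1$ bits. We require
$$\rho^{b_1+\dots+b_{\ell-1}}(x)\in S.$$
This can always be met. The move $x=c$ forces all bits to 0, and the move $x=\rho(c)$ forces all bits to 1. Take $b=b_1$.

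In the test, we require $\rho^{b_1+b_2+b_3}(c)=\rho(c)$. For $\ell\ge3$, this says that the sum is 1. For $\ell=2$, it says that the sum is odd. In that case $|X|\ge3$ provides a point $c'$ on another cycle. Max must also choose $x\in\{c,c'\}$, and we require
$$\rho^{b_1}(x)\ne\rho(c),\qquad\rho^{b_2}(x)\ne\rho(c').$$
These can be met iff $b_1=0$ or $b_2=0$. Together with odd parity, this gives the test. □

**Proof of Proposition 2.**

(a) Suppose $\mathbf A$ is not thin. Choose representatives in $D$ of $y_0$ and $y_1$. The test expresses 1-in-3 on these two elements from definable relations and unary relations. Every conservative polymorphism therefore preserves it. But majority and minority send its three tuples to $000$ and $111$ respectively. So no conservative majority-minority polymorphism exists.

Suppose $\mathbf A$ is thin. Let $R\subseteq D^{D^3}$ be the subalgebra of ternary idempotent polymorphisms. It is generated by the projections $r_1,r_2,r_3$. Define $s$ from their label values as follows. On a linear label, take the sum of the three values. On any other label, take the repeated value, or the first value if all three differ. By Theorem 4(b), $s\in T$.

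For each group $G$, some $r_k$ agrees with $s$ on $M_G$. This is clear if $|M_G|\le1$. If $|M_G|=2$, both labels are two-valued and nonlinear, and two majorities among three indices intersect. Put $p|_G=r_k|_G$. By Theorem 4(a), $p\in R$, and $p$ is conservative.

Consider a coordinate $i\in D^3$ with exactly two distinct entries $a,b$. The projection of $R$ on $i$ is the subalgebra $B$ generated by $a,b$. Every maximal congruence of $B$ separates $a$ from $b$, since its classes are subalgebras. By Proposition 1(d), either the only label of $i$ is linear or none of its labels is. Accordingly, $p(i)$ is the minority or the majority entry. Which case holds depends only on $B$, so $p$ is majority-minority.

(b) Suppose $\mathbf A$ is tree-like. The operation just constructed is then a majority. Moreover, $T$ is a full product and each group has at most one label. Repeat the construction, selecting from label values $(u,v,w)$ the value $w$ if $u=v$, and $u$ otherwise. The result is a conservative Mal'tsev polymorphism.

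Conversely, suppose both operations exist. Then $\mathbf A$ is thin by (a). No small algebra is linear, because the boolean majority is not linear. Two maximal congruences would give a small product $\{0,1\}\times\{0,1\}$. Conservative operations remain conservative on small algebras, whereas a Mal'tsev operation sends $(0,1),(0,0),(1,0)$ to $(1,1)$. □

### B.3 Lower Bounds

**Proof of Proposition 3.** Call a binary relation *rectangular* if any two of its rows are equal or disjoint.

*Step 1: some definable binary relation is not rectangular.* This local criterion is known (see Horowitz, 2013; Valeriote & Willard, 2014), and we include a proof. Suppose all are rectangular. For nonempty $I,J\subseteq D^2$, call an operation $f$ of $\mathbf A$ *good for $(I,J)$* if $f(a,b,b)=a$ for all $(a,b)\in I$ and $f(c,c,d)=d$ for all $(c,d)\in J$.

Good operations exist for singletons, since the subalgebra generated by $(a,c),(b,c),(b,d)$ contains $(a,d)$. We proceed by induction on $|I|+|J|$. By symmetry, assume $|I|\ge2$, and pick $(a,b)\in I$. Let $f$ be good for $(I\setminus\{(a,b)\},J)$, and let $h$ be good for $(\{(a,f(a,b,b))\},J)$. By idempotence,
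$$h\big(x,f(x,y,y),f(x,y,z)\big)$$
is good for $(I,J)$. Taking $I=J=D^2$ gives a Mal'tsev operation, a contradiction.

*Step 2: an implication.* Take a nonrectangular definable $H$ of least cardinality, with projections $X,Y$. There are $(a,c),(a,d),(b,d)\in H$ with $(b,c)\notin H$. Keeping only the rows adjacent to $d$ and the columns adjacent to $a$ preserves definability and this witness. By minimality, row $a$ and column $d$ are full.

Let $X_1$ be the set of nonfull rows and $Y_0$ the set of nonfull columns. Suppose $H$ contained some $(x,y)\in X_1\times Y_0$. Keeping only the rows adjacent to $y$ would give a smaller definable relation in which rows $a$ and $x$ still overlap and differ. Hence
$$H=(X\times Y)\setminus(X_1\times Y_0).$$
Give $x\in X$ the truth value 1 iff $x\in X_1$, and give $y\in Y$ the truth value 0 iff $y\in Y_0$. Both truth values occur on each side, and $H(x,y)$ says $x\le y$.

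*Step 3: circuits.* An OR gate is a variable over $Y$ constrained to be at least some earlier variables over $X$. An AND gate is a variable over $X$ constrained to be at most some earlier variables over $Y$. Gates with one input convert between $X$ and $Y$, so every monotone circuit can be built.

A player may always play a gate *exactly*, that is, give it the OR or AND of its current inputs. If all AND gates are played exactly, induction shows that every gate is at least its correct value. If all OR gates are played exactly, every gate is at most its correct value.

Build two circuits $C^+$ and $C^-$ on shared inputs. In $C^+$, Max owns the AND gates and Min the OR gates. In $C^-$, ownership is reversed. The two requirements are that $C^+$ outputs 1 and that $C^-$ outputs 0. By playing exactly, Max wins if these are the correct outputs, and Min wins otherwise.

*Step 4: the reduction.* Given a quantified 3-CNF formula with matrix $\varphi$, represent its $i$th variable by an input $u_i$ over $X$, owned according to its quantifier. Follow it by a Max input $u_i'$. Let $\varphi'$ be $\varphi$ with each negative literal replaced by the corresponding $u_i'$. After all inputs, place the gates of
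$$C^+=\varphi'\wedge\bigwedge_i(u_i\vee u_i'),\qquad C^-=\bigvee_i(u_i\wedge u_i').$$
Max wins from an assignment of the inputs iff $u_i'=\neg u_i$ for all $i$ and $\varphi(u)$ holds. So she wins the game iff the formula is true. Lemma 3 concludes. □

**Proof of Proposition 4.** We reduce from quantified 1-in-3 SAT, using Lemma 4. Following the quantifier order, create a bit for each existential variable and a challenge for each universal variable. Then add a test for each constraint.

If the formula is true, Max meets each challenge, treats its bit as the universal move, and follows her winning strategy. If it is false, Min uses the challenges to force the moves of his winning strategy. Formulas without universal variables give NP-hardness. Lemma 3 concludes. □

**Proof of Proposition 5.** Either some small $U$ is linear or, by Proposition 1(d), some product $U\times V$ of two-element algebras is small. In the first case, let $V=U$ and let $g$ be addition. In the second, let $g$ be the identity of $U\times V$. In both cases, the indicator $[u\ne v]$ is a unary function of $g(u,v)$.

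Take a quantified 1-in-3 formula with $q$ constraints. Represent its $i$th variable by $u_i\in U$, owned according to its quantifier and followed by a Max variable $v_i\in V$. Reading values as the integers 0 and 1, use the utility
$$-\sum_{\text{constraints }(i,j,k)}(u_i+u_j+u_k-1)(v_i+v_j+v_k-1)-(2q+1)\sum_i[u_i\ne v_i].$$
The first term is at most $2q$, so any mismatch makes the total negative. Without mismatches, the total is nonnegative iff all constraints hold. Hence $Ans\ge0$ iff the formula is true.

Since $2uv=u+v-[u\ne v]$, twice this utility is a sum of unary functions of the $u_i$, the $v_j$, and linearly many variables $g(u_i,v_j)$. Their values are polynomially bounded integers. Lemma 3 concludes. □

### B.4 Algorithms

**Proof of Proposition 6.** For a legal prefix $a$, let $S(a)$ be the set of values taken by the $k$ utility variables on its feasible extensions.

Let $a,b$ be legal prefixes of length $i$, with $v\in S(a)\cap S(b)$ and $w\in S(b)$. Applying $m$ to solutions witnessing $(a,v),(b,v),(b,w)$ shows that $w\in S(a)$. So the sets at level $i$ form a partition $\Pi_i$ of $S(\emptyset)$. Two values lie in the same block iff two copies of $F$, sharing their first $i$ variables, can take these respective values. By (F2), all partitions are computed with $O(n|D|^{2k})$ polynomial tests.

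The sets attached to the legal one-step extensions of $a$ cover $S(a)$. They are therefore exactly the blocks of $\Pi_{i+1}$ contained in $S(a)$. The blocks of $\Pi_n$ are singletons, and we give each its utility. Going backwards, give each block of $\Pi_i$ the $op_{i+1}$ of the values of its sub-blocks. By induction, this is the game value of every prefix having that block. □

**Proof of Proposition 7.** For the recursion, allow $R$ to be a projection of the solution set of constraints from $\Gamma$ and definable unary constraints. By (F2), its unary projections $B_i$ and its binary projections can be computed. If every $B_i$ is a singleton, evaluate the requirements directly.

*Step 1.* The labels in $M_i$ correspond to the maximal congruences of $B_i$. These are tabulated once for the fixed algebra $\mathbf A$. Congruences of $B_i$ and $B_j$ give the same label iff the projection on $(i,j)$ induces a bijection between their classes. This yields the labels and the groups.

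*Step 2.* Each $R_G(s)$ is obtained by restricting one coordinate of $G$ to a congruence class and projecting on $G$. Solve the game on it recursively, with the inherited order, owners, and requirements. Let $W_G$ be the set of values of $M_G$ for which Max wins. There are at most $n|D|$ calls, and every nonsingleton $B_i$ shrinks strictly in a call. The recursion depth is thus at most $|D|$.

*Step 3.* Define the *label game* as follows. Each label is assigned at the first variable that carries it, by the owner of that variable. Moves must extend to an element of $T$. Max wins iff $s|_{M_G}\in W_G$ for all $G$.

By Theorem 4(a), a legal move on $x_i\in G$ amounts to a legal choice of its unassigned labels, followed by a legal move in the game on $R_G(s)$. A player who wins the label game can follow that strategy and play optimally within each group. If this player is Max, she wins in all groups. If it is Min, he wins in at least one. The two games therefore have the same winner.

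By Theorem 4(b) and Proposition 1(d), the label game splits into three independent parts, all of which Max must win.

- Labels with more than two values are unconstrained and occur only in unary conditions. Each is checked directly.
- Nonlinear two-valued labels are unconstrained and occur in conditions of arity at most two. This is quantified 2-SAT.
- Linear labels range over an affine space $L$ and occur only in unary conditions.

To compute $L$, find one point. Then, for each position, seek a point whose first difference from it is at that position. The differences found form a basis of the direction of $L$. These searches use (F2), because fixing a label is a definable unary constraint.

The winning points form an affine subspace $W\subseteq L$, possibly empty. In a nonempty affine space, a coordinate is determined by the earlier ones either after every legal prefix or after none. Hence Max wins this part iff $W\ne\emptyset$ and every Min coordinate that is undetermined in $L$ is undetermined in $W$. If this holds, she keeps the prefix extendable in $W$. If it fails, Min can leave $W$ at an offending coordinate. Gaussian elimination checks the condition. □

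**Proof of Proposition 8.** Each nonconstant group has one label, different groups have different labels, and $T$ is a full product. By Theorem 4, the game interleaves independent games on the groups. In group $G$, the owner of the first variable chooses the label. The value $v_G$ of this game is therefore the corresponding min or max of the values on the sets $R_G(s)$. These are computed recursively, with the same bounds as above.

By monotonicity, optimal play in every group guarantees Max at least the $\otimes_u$-combination of the $v_G$, and guarantees Min at most that value. This combination is the answer. □

### B.5 Proofs of Theorems 1, 2, and 3

Depth-first search of the game tree shows membership in PSPACE. Theorem 1 follows from Propositions 3 and 6.

For $\wedge$, Theorem 2 follows from Propositions 2(a), 3, 4, and 7. Negating the utilities and exchanging the players negates the answer and exchanges $\wedge$ with $\vee$. The min case contains the $\wedge$ case. Conversely, comparing a min-query with a threshold is an $\wedge$-query, and only the table entries need to be tried as thresholds.

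The positive part of Theorem 3 follows from Propositions 2(b) and 8. Each intermediate value combines at most one entry from each table, so it has polynomial size. For the negative part, one of Propositions 3, 4, and 5 applies. Requirements become additive utilities with values $0$ and $-1$. All weights $w$ are polynomially bounded integers. Replacing them by $2^w$ gives hardness for $\times$. Replacing them by $C-w$, for a large enough $C$, gives hardness for the nonnegative costs of row 5. □
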